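# Effective Noise and Change Point Localization in High-Dimensional Regression with Short Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the localization of multiple change points in a $p$-dimensional linear model whose segments may be too short for their coefficients to be estimated. We show that the difficulty is governed by an *effective noise level* $\tau$, which solves a fixed-point equation involving the whole coefficient path. Suppose that the $n$ observations are independent and sub-Gaussian, the signal-to-noise ratio is polynomially bounded, the design covariance is known or $n\gtrsim p\log(n\vee p)$, and segments exceed $1+n/p$ by a polylogarithmic factor. Then one polynomial-time procedure, using no sparsity, recovers all changes provided that each jump size $\kappa$ and spacing $\Delta$ satisfy $\kappa^2\Delta\gtrsim\sqrt p\,\tau^2$. Its error is $1+\tau^2/\kappa^2+p\tau^4/(\kappa^4\Delta)$. Both expressions omit logarithms. Under Gaussian design, neither can be improved for a change of size at most $\tau$ inserted in a new direction into any such path, except by a polylogarithmic factor in the sampling rate.

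We also find the worst case over $K\ge3$ jumps of comparable size, for well-conditioned designs, noise variance $\sigma^2$, a common support of size $d_0\ge\sqrt p$, and $n\gtrsim d_0\log(n\vee p)$ with $\log n\lesssim\sqrt p$. Up to logarithms, the critical spacing is $\sqrt p\,\sigma^2/\kappa^2+\min\{K^2\sqrt p,\ d_0^{2/3}p^{1/6}\}$. For dense coefficients and $\kappa\gtrsim\sigma$, it grows quadratically in $K$ and saturates at $p^{5/6}$.

## 1 INTRODUCTION

Regression models with many covariates are often fitted to long records, during which the coefficients may change many times. Most methods for locating the changes estimate the coefficients on candidate segments and compare the fits. Their guarantees therefore need every segment to be long enough for estimation. This paper asks what can be done with shorter segments, in the following model.

**Model 1.** We observe $(x_t,y_t)\in\mathbb R^p\times\mathbb R$ with
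$$y_t=x_t^\top\beta_t+\varepsilon_t,\qquad t=1,\dots,n,\quad n\ge3.$$
The $x_t$ are i.i.d. and centred, with covariance $\Sigma\succ0$. The $\varepsilon_t$ are independent of each other and of the covariates, centred, with variance $\sigma^2>0$. For a fixed $C_x\ge2$ and all $u$,
$$\|u^\top x_t\|_{\psi_2}\le C_x\|u\|_\Sigma,\qquad\|\varepsilon_t\|_{\psi_2}\le C_x\sigma,$$
where $\|u\|_\Sigma^2=u^\top\Sigma u$. There are integers $0=\eta_0<\dots<\eta_{K+1}=n$ such that $\beta_{t+1}\ne\beta_t$ exactly when $t\in\{\eta_1,\dots,\eta_K\}$.

We call $\beta=(\beta_t)$ the *path* and write
$$\delta_k=\beta_{\eta_k+1}-\beta_{\eta_k},\qquad\kappa_k=\|\delta_k\|_\Sigma,\qquad\Delta_k=(\eta_k-\eta_{k-1})\wedge(\eta_{k+1}-\eta_k).$$
The shortest segment has length $\Delta$. An estimator *succeeds at accuracy $\epsilon$* if it returns the right number of changes and $\max_k|\widehat\eta_k-\eta_k|\le\epsilon$. Consistency means success at accuracy $o(\Delta)$ with probability tending to one.

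Rinaldo et al. (2021) proved consistency under $\kappa^2\Delta\gtrsim d_0^2K\sigma^2$, up to logarithms, when all jumps are at least $\kappa$ and the coefficients share a support of size $d_0$. They argued for near optimality when $K$ and $\kappa$ are bounded and left the general case open. Other segment-wise methods include those of Leonardi and Bühlmann (2016), Wang et al. (2021), Li et al. (2023) and Xu et al. (2024). Cho et al. (2024) and Cho and Li (2025) avoid estimation altogether, at the price of treating the entire regression signal as noise.

Neither approach describes the general situation. Part of a short segment's coefficient can be learned from the other segments. The remainder acts as noise, which in turn limits what that segment reveals about the others. We quantify this feedback and make the following contributions.

- We define the effective noise level of an arbitrary path. Under Assumption 1, we give a polynomial-time procedure whose detection condition and error depend on this level in place of the variance of the response (Theorem 2). It is not told $K$, $\Delta$, the jump sizes or any structure of the path.
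- For Gaussian data, we prove lower bounds around every path allowed by that assumption (Theorem 4). For changes in a new direction that are no larger than the effective noise, they match Theorem 2 up to a polylogarithmic factor in the sampling rate, if the signal-to-noise ratio is polynomially bounded.
- For comparable jumps, well-conditioned designs and $d_0\ge\sqrt p$, we determine the critical spacing up to logarithms, and find that it depends polynomially on $K$ (Theorem 6). For $d_0=p$ and segments shorter than the dimension we also determine the localization rate, which can be as large as $(p/\Delta)^5$.

Throughout, $L=\log(n\vee p)$ and intervals are sets of integers. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf I$ for the identity and $P_V$ for the orthogonal projection onto $V$. Residuals are $e_t(b)=y_t-x_t^\top b$. The constants $c,C$ depend only on $C_x$ and may change between lines. Ties are broken by a fixed rule, and $0/0=0$.

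## 2 METHODS

Let $\mathcal T_i=\{t:t\equiv i\pmod4\}$. The data in $\mathcal T_0$ are used to learn a subspace, and the rest to locate the changes.

### 2.1 Learning a Subspace

Given a number of rounds $R$ and a constant $C_h\ge1$, set
$$D=R+\lceil n/p\rceil,\quad q=\lfloor D/R\rfloor,\quad h=\lceil C_hD\rceil,\quad\ell=(8R+4)h,\quad N=\lfloor n/\ell\rfloor .$$
For $1\le j\le N$ and $0\le f\le2R$, define blocks $B_j=((j-1)\ell,j\ell]$ and folds $B_{j,f}=\{t\in B_j:t\equiv4f\pmod{8R+4}\}$. Each $B_{j,f}$ consists of $h$ points of $\mathcal T_0$.

**Algorithm 1 (Subspace learning).**

1. Put $\widehat\Sigma=\Sigma$ if $\Sigma$ is known. Otherwise let $\widehat\Sigma$ be the average of $x_tx_t^\top$ over $\bigcup_jB_{j,0}$. Replace each $x_t$ by $\widehat\Sigma^{-1/2}x_t$, here and in Algorithm 2. Put $V_0=\{0\}$.
2. For $r=1,\dots,R$:
   - For $2\le j\le N-1$, let $b_j$ be the least squares fit over $V_{r-1}$ on $B_{j,2r-1}$, and put
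   $$S_j=\sum_{|i-j|\le1}\sum_{t\in B_{i,2r}}e_t(b_j)^2,\qquad g_j=S_j^{-1/2}\sum_{t\in B_{j,2r}}x_te_t(b_j).$$
   - Let $V_r$ be spanned by $V_{r-1}$ and the leading $q\wedge\operatorname{rank}G$ left singular vectors of $G=[g_2,\dots,g_{N-1}]$.
3. Return $V=V_R$, which has dimension at most $D$.

The normalization by $S_j$ gives more weight to blocks that are already well fitted, so that finer structure becomes visible in each round. Including the adjacent blocks in $S_j$ protects against blocks that contain a change.

### 2.2 Scanning and Local Refinement

Let $I,J$ be disjoint intervals of length $4m$, with $m\ge h$. Their *pilot* $b$ is the least squares fit over $V$ on $I\cap\mathcal T_1$. For $i=2,3$, put
$$\mu_i(I)=\frac1m\sum_{t\in I\cap\mathcal T_i}x_te_t(b),\qquad Z_i=\mu_i(J)-\mu_i(I),\qquad\widehat\nu=\frac1m\sum_{t\in I\cap\mathcal T_2}e_t(b)^2,$$
where $\mu_i(J)$ uses the same $b$. Of the two candidates $Z_2/\|Z_2\|$ and $P_VZ_2/\|P_VZ_2\|$, let $u$ be the one with the larger inner product with $Z_3$.

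**Algorithm 2 (Scanning and local refinement).**

1. For every pair $I=(t-4m,t]$, $J=(t,t+4m]$ inside $(0,n]$ with $m\ge h$, flag $I\cup J$ if $u^\top Z_3>C_T\sqrt{\widehat\nu L/m}$.
2. Visit the flagged intervals by increasing length, and retain each one that is disjoint from those already retained. List them from left to right as $(s_k,s_k']$, $1\le k\le\widehat K$. Put $s_0'=0$ and $s_{\widehat K+1}=n$.
3. For each $k$, let $m=\lfloor\{(s_k-s'_{k-1})\wedge(s_{k+1}-s'_k)\}/4\rfloor$. If $m<h$, return $\widehat\eta_k=s_k$. Otherwise use $I=(s_k-4m,s_k]$ and $J=(s_k',s_k'+4m]$, and return
$$\widehat\eta_k\in\operatorname*{arg\,min}_{s_k\le j\le s_k'}\ \sum_{t\in(s_k,j]\setminus\mathcal T_0}u^\top\Big\{x_te_t(b)-\frac{\mu_3(I)+\mu_3(J)}2\Big\}.\tag{1}$$

The procedure uses $O(n^2)$ least squares fits and at most $R+1$ spectral decompositions, so it runs in polynomial time.

## 3 MAIN RESULTS

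### 3.1 Assumptions

For $\lambda>0$, the *effective noise levels* $\tau_t=\tau_t(\lambda)>0$ are defined by
$$\tau_t^2=\sigma^2+\mathcal E_\lambda(\beta_t),\qquad\mathcal E_\lambda(z)=\min_{w\in\mathbb R^n}\Big\{\Big\|z-\sum_sw_s\beta_s\Big\|_\Sigma^2+\lambda\sum_sw_s^2\tau_s^2\Big\}.\tag{2}$$
With $\lambda\approx p$, the two terms are the squared bias and the variance incurred by pooling observations with weights $w_s$, when observation $s$ has noise level $\tau_s$. Solving the ridge problem gives
$$\mathcal E_\lambda(z)=z^\top\Sigma^{1/2}M^{-1}\Sigma^{1/2}z,\qquad M=\mathbf I+\frac1\lambda\sum_s\frac{\Sigma^{1/2}\beta_s\beta_s^\top\Sigma^{1/2}}{\tau_s^2}.\tag{3}$$
Thus $\sqrt{\mathcal E_\lambda}$ is a norm, and $\tau_s=\tau_t$ whenever $\beta_s=\beta_t$.

**Lemma 1.** *Equation (2) has a unique positive solution. It is nondecreasing in $\lambda$ and satisfies $\sigma^2\le\tau_t^2\le\sigma^2+\|\beta_t\|_\Sigma^2$. Moreover:*

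*(a) If the value $\beta_t$ is taken at least $2\lambda$ times, then $\tau_t^2\le2\sigma^2$.*

*(b) If, for every $t$, at least $2\lambda$ indices $s$ have $\|\beta_s-\beta_t\|_\Sigma\le\rho$, then $\max_t\tau_t^2\le2(\sigma^2+\rho^2)$.*

*(c) If at most $\lambda/2$ indices $s$ have $\beta_s\ne0$, then $\tau_t^2\ge\sigma^2+\|\beta_t\|_\Sigma^2/2$ for all $t$.*

The upper bound uses $\lambda_+=C_\lambda Rp$ and $\bar\tau_k=\tau_{\eta_k}(\lambda_+)\vee\tau_{\eta_k+1}(\lambda_+)$. Call the $k$th change *familiar* if $\mathcal E_{\lambda_+}(\delta_k)\le\kappa_k^2/100$, meaning that its direction can be learned from the series. Put $p_k=D\wedge p$ for a familiar change and $p_k=p$ otherwise.

**Assumption 1.** For a sufficiently large constant $C_0$:

**a.** (Rounds and design.) $R\ge L\vee\log_2(1+\max_t\|\beta_t\|_\Sigma^2/\sigma^2)$, and either $\Sigma$ is known or $n\ge C_0Rp$.

**b.** (Spacing.) $\Delta\ge C_0R(R+\lceil n/p\rceil)$.

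**c.** (Signal-to-noise ratio.) $\kappa_k^2\Delta_k\ge C_0\bar\tau_k^2\sqrt{p_kL}$ for every $k$.

If $\max_t\|\beta_t\|_\Sigma/\sigma$ is polynomial in $n\vee p$, one may take $R\asymp L$. Part (b) then asks for spacing of order $L(L+n/p)$, which may be far below $p$. There is no condition on sparsity or on the eigenvalues of $\Sigma$.

### 3.2 Localization Rates

**Theorem 2.** *There are constants $C_h,C_T,C_\lambda,C_0,C$, depending only on $C_x$, such that the following holds. Under Model 1 and Assumption 1, with probability at least $1-C(n\vee p)^{-1}$, Algorithms 1 and 2 return $\widehat K=K$ and*
$$|\widehat\eta_k-\eta_k|\le CL\Big(1+\frac{\bar\tau_k^2}{\kappa_k^2}+\frac{p_k\bar\tau_k^4}{\kappa_k^4\Delta_k}\Big),\qquad k=1,\dots,K.\tag{4}$$

As $n\to\infty$, the bound is $o(\Delta_k)$ whenever $\kappa_k^2\Delta_k/(\bar\tau_k^2\sqrt{p_kL})$ diverges.

Lemma 1 shows how the theorem adapts. For long segments, $\bar\tau_k\asymp\sigma$. For a slowly moving path, $\bar\tau_k$ is controlled by $\sigma$ and the distance travelled in about $\lambda_+$ steps, and not by the size of the coefficients. Distant parts of the series can also help.

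**Corollary 3.** *Suppose that Model 1 and Assumption 1(a, b) hold, that $\min_k\kappa_k\ge\sigma$, and that every value of the path is taken at least $400\lambda_+$ times in total. Then the procedure succeeds at accuracy $CL$ with probability at least $1-C(n\vee p)^{-1}$.*

For example, let the path alternate evenly between two dense vectors at distance at least $\sigma$, with $R\asymp L$ and $n$ a large multiple of $pL$. Segments of length of order $L^2$ then suffice.

### 3.3 Comparisons

At a fixed noise level, the conditions of Rinaldo et al. (2021) and Xu et al. (2024) force $\Delta\gtrsim d_0$. Gao and Wang (2022) allow dense coefficients but require sparse changes and $p<n$. Arpino et al. (2024) give a state evolution analysis in the regime $n\asymp p$.

The closest results use covariance scanning. Write $\Psi^2=\sigma^2+\max_t\|\beta_t\|_\Sigma^2$. Cho et al. (2024) treat multiple changes under a condition of the form $\|\Sigma\delta_k\|_\infty^2\Delta_k\gtrsim\Psi^2L$. For isotropic design and an evenly spread change, this requires $\Delta_k\gtrsim pL$. For one dense change, $p\ge n$ and a well-conditioned Gaussian design, Cho and Li (2025) obtain the condition $\kappa^2\Delta\gtrsim\Psi^2\sqrt{p\log\log n}$ and the error $\Psi^2\sqrt{p\log\log n}/\kappa^2$.

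We always have $\bar\tau_k\le\Psi$, and the ratio can be polynomially small. The last term of (4) also decreases with the spacing. On the other hand, Cho and Li have a better logarithmic factor and allow unknown $\Sigma$ when $n\le p$.

Several ingredients are borrowed. Algorithm 2 combines covariance scanning with the selection rule of Baranowski et al. (2019), see also Pilliat et al. (2023), and with the sample-split projection of Wang and Samworth (2018). Alternating between local fits and a common subspace is standard in multi-task regression, where the subspace is usually assumed to exist (Thekumparampil et al., 2021; Ding et al., 2026). Equation (3) has the form of a regularized M-estimator of scatter (Ollila and Tyler, 2014) and resembles the interference equation of Tse and Hanly (1999). The comparison argument for Lemma 1 follows Yates (1995).

### 3.4 Lower Bounds

In this subsection $x_t\sim N(0,\mathbf I)$ and $\varepsilon_t\sim N(0,\sigma^2)$. For a path $\beta$, let $\mathcal N(\beta)$ be the set of paths $(U\beta_t)_t$, where $U\in\mathbb R^{p\times p}$ satisfies $\|v\|/2\le\|Uv\|\le2\|v\|$ on the span of $\beta$. These paths have the same change points as $\beta$, and the same geometry up to a factor of two. Call $\beta$ and $\beta'$ *confusable* if every test $\varphi$ satisfies
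$$\sup_{\mathcal N(\beta)}\mathbb P(\varphi=1)+\sup_{\mathcal N(\beta')}\mathbb P(\varphi=0)\ge1/2.$$
The test may depend on $\beta$, $\beta'$ and $\sigma$.

**Theorem 4.** *Let $p\ge100L$ and $\lambda_-=p/(100L)$. Let $\beta$ be any path whose span has dimension at most $p/16-1$, and write $\tau_t=\tau_t(\lambda_-)$. There is an absolute constant $c_0>0$ with the following properties.*

*(a) If $\beta'$ takes values in the span of $\beta$ and $\sum_t\|\beta_t'-\beta_t\|^2/\tau_t^2\le c_0$, then $\beta$ and $\beta'$ are confusable.*

*(b) Let $I=(a,a']$ lie in a segment on which $\tau_t=\tau$. Let $z$ be orthogonal to the span of $\beta$, with $\|z\|=\kappa$. For $j\in I$, put*
$$\beta^j_t=\beta_t+f_t^jz,\qquad f_t^j=\mathbf 1\{a<t\le j\}-\mathbf 1\{j<t\le a'\}.\tag{5}$$
*If $|j-j'|\,|I|\le c_0\,p\tau^4/\kappa^4$, then $\beta^j$ and $\beta^{j'}$ are confusable.*

Assumption 1(a, b) gives $p\ge C_0L$ and $K+1\le p/C_0$, so Theorem 4 covers all the paths of Theorem 2. It has three consequences.

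First, by part (a), an existing change cannot be distinguished from one moved $\lfloor(\Delta_k/2)\wedge(c_0\tau^2/\kappa_k^2)\rfloor$ steps into an adjacent segment with noise level $\tau$. This accounts for the second term of (4).

Second, place $I$, of length $3\Delta_0$, in the middle of a segment of length at least $6\Delta_0$. The paths $\beta^{a+\Delta_0}$ and $\beta^{a'}$ have different numbers of changes. They are confusable when $\kappa^2\Delta_0\le c\sqrt p\,\tau^2$, which accounts for Assumption 1(c) with $p_k=p$.

Third, taking $j,j'\in[a+\Delta_0,a+2\Delta_0]$ forces an error of order $\lfloor\Delta_0\wedge cp\tau^4/(\kappa^4\Delta_0)\rfloor$. This accounts for the last term of (4).

To compare the two theorems, we need the perturbed paths to have a similar effective noise level.

**Lemma 5.** *If $\beta'$ agrees with $\beta$ on at least half of each segment of $\beta$, then the effective noise levels $\tau'_t$ of any path in $\mathcal N(\beta')$ satisfy*
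$$\tau_t'(\lambda/2)^2\le8\{\tau_t(\lambda)^2+\|\beta'_t-\beta_t\|^2\}.$$

Repeating each coefficient $r$ times has the same effect on (3) as dividing $\lambda$ by $r$. For $\kappa\le\tau$, the gap between $\lambda_+$ and $\lambda_-$ therefore amounts to a factor of order $RL$ in the sampling rate. This is the sense in which the bounds match. We do not claim that $\tau_t(\lambda_+)/\tau_t(\lambda_-)$ is always small.

### 3.5 The Role of the Number of Change Points

We now pass to the worst case, and let $K,\Delta,\kappa$ denote class parameters. Fix $\alpha\in[0,1]$. Let $\mathcal C$ consist of the distributions in Model 1, with the given $n,p,\sigma$, for which:

- the eigenvalues of $\Sigma$ lie in $[1/C_x,C_x]$, and all $\beta_t$ are supported on one set of at most $d_0$ coordinates;
- there are at most $K$ changes, all segments have length at least $\Delta$, and all jumps have size at least $\kappa$;
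- the values on the $k$th and $l$th segments, $k\ne l$, differ by at most $16\kappa|k-l|^\alpha$ in $\|\cdot\|_\Sigma$.

For $\alpha=1$, the last condition only says that the jumps have comparable sizes. The case $\alpha=1/2$ is the growth produced by orthogonal jumps, and $\alpha=0$ describes a path of bounded diameter. Define
$$K^*=\Big(\frac{d_0}{\sqrt p}\Big)^{1/(1+2\alpha)},\qquad\Delta^*=\sqrt p\,\Big\{\frac{\sigma^2}{\kappa^2}+(K\wedge K^*)^{2\alpha}\Big\}.$$

**Theorem 6.** *There are constants $c_1,C_1>0$, depending only on $C_x$, such that the following holds when $K\ge3$, $C_1L\le\sqrt p\le d_0\le p$ and $n\ge4\Delta\vee C_1d_0L$.*

*(i) If $\Delta\ge C_1L\Delta^*$, a polynomial-time estimator that is given the class parameters succeeds at accuracy $C\Delta^*=O(\Delta/L)$, with probability at least $1-C(n\vee p)^{-1}$ uniformly over $\mathcal C$.*

*(ii) If $\Delta\le c_1\Delta^*/L$, every estimator of the number of changes errs with probability at least $1/4$ on some member of $\mathcal C$.*

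*(iii) Let $d_0=p$ and $C_1L\Delta^*\le\Delta\le c_1p/L$, and put*
$$\epsilon^*=\frac p\Delta\Big\{\frac{\sigma^2}{\kappa^2}+\Big(K\wedge\frac p\Delta\Big)^{2\alpha}\Big\}^2 .$$
*The estimator in (i) succeeds at accuracy $CL^5\epsilon^*$ with the same probability. Every estimator has worst-case failure probability at least $1/4$ at accuracy $cL^{-4}\epsilon^*$.*

For $d_0=p$ and $\sigma\le\kappa$, and omitting logarithms, this gives the following rates.

| Path | Critical spacing | Error for $K\ge p/\Delta$, in the range of (iii) |
|---|---|---|
| bounded diameter, $\alpha=0$ | $p^{1/2}$ | $p/\Delta$ |
| square-root growth, $\alpha=1/2$ | $\min\{K\sqrt p,\ p^{3/4}\}$ | $(p/\Delta)^3$ |
| comparable jumps, $\alpha=1$ | $\min\{K^2\sqrt p,\ p^{5/6}\}$ | $(p/\Delta)^5$ |

The mechanism for $\alpha=1$ is simple. A run of $K$ aligned jumps moves the coefficient by $K\kappa$. If the run lasts fewer than about $d_0$ steps, this displacement cannot be learned, and it hides a further change as noise of variance $K^2\kappa^2$ would.

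In this class, the factor $K$ in the condition of Rinaldo et al. (2021) is unnecessary once $\Delta\gtrsim d_0L$, while a polynomial dependence on $K$ is unavoidable for shorter segments. Their lower bound of order $d_0\sigma^2$ on $\kappa^2\Delta$ belongs to the regime $d_0\lesssim\sqrt p$, as Cho and Li (2025) note. Part (i) shows that it does not extend to $d_0\gg L\sqrt p$.

## 4 DISCUSSION

When segments are shorter than the dimension, the difficulty of one change depends on the rest of the path, and equation (2) measures that dependence. Several questions remain open. We have not removed the logarithmic gap between $\lambda_-$ and $\lambda_+$. For familiar changes we match the term $\tau^2/\kappa^2$, but we do not claim that the detection condition is sharp. Our treatment of sparsity is worst-case only, and we have not studied dependent observations or numerical performance.

# Supplementary Materials

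"With high probability" (w.h.p.) means with failure probability at most $C(n\vee p)^{-6}$, conditionally on any data used to fix the objects concerned. Each proof uses at most $C(n\vee p)^4$ such events, and we take their intersection. Constants are chosen in the order $C_h$, $C_T$, $C_\lambda$, then $C_*$ below, and finally $C_0$ and $C_1$.

## A Proof of Theorem 2

### A.1 Sketch of the Proofs

Assumption 1(a, b) and the definitions in Section 2.1 give
$$p\wedge D\ge L,\qquad N\le p,\qquad\frac n{24R}\le Nh\le pq,\qquad\Delta\ge8\ell\vee200h.\tag{6}$$

We use the following fact (Vershynin, 2018, Theorem 4.6.1). For $m\ge r+L$ independent isotropic sub-Gaussian vectors in $\mathbb R^r$, the sample second moment matrix is w.h.p. within $C\sqrt{(r+L)/m}$ of $\mathbf I$ in operator norm.

Apply this to $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$ and condition on $\widehat\Sigma$. The remaining transformed data follow Model 1 with coefficients $\widehat\Sigma^{1/2}\beta_t$ and covariance $\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}$. We rename these $\beta_t$ and $\Sigma$. The quantities $\kappa_k$, $\tau_t$ and $\mathcal E_\lambda(\delta_k)$ are unchanged, because they depend on the path only through the products $\beta_s^\top\Sigma\beta_t$. Thus we may assume
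$$\|\Sigma-\mathbf I\|\le\tfrac1{10}\wedge C\sqrt{p/(Nh)}.\tag{7}$$

The theorem follows from two propositions. The first says that Algorithm 1 does as well as the best weights in (2).

**Proposition 7.** *Under Assumption 1(a, b) and (7), with probability at least $1-C(n\vee p)^{-2}$,*
$$\|z-P_Vz\|^2\le6\,\mathcal E_{\lambda_+}(z)\quad\text{for all }z\in\mathbb R^p.$$

The second is stated for general pilots, since Theorem 6 also uses it.

**Proposition 8.** *Suppose that the eigenvalues of $\Sigma$ lie in $[1/C_x,C_x]$, $h\ge C_hL$ and $\Delta\ge200h$. Run Algorithm 2 with a subspace determined by the data in $\mathcal T_0$ and with pilots determined by the data in $\mathcal T_0\cup(I\cap\mathcal T_1)$. Let $\omega_k$ and $p_k\ge L$ be numbers with $\kappa_k^2\Delta_k\ge C_*\omega_k\sqrt{p_kL}$, for a large constant $C_*$. Let $\mathcal G$ be the event that, for all $k$:*

*(i) $\sigma^2+\|b-\beta_{\eta_k}\|_\Sigma^2+\kappa_k^2\le\omega_k$ for the pilot of every $I\subset(\eta_{k-1},\eta_k]$ of length $4m\ge4h$;*

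*(ii) some $Q\in\{\mathbf I,P_V\}$ has rank at most $p_k$ and $\|Q\Sigma\delta_k\|\ge\kappa_k/C_x$.*

*On $\mathcal G$, outside an event of probability $C(n\vee p)^{-2}$, we have $\widehat K=K$ and*
$$|\widehat\eta_k-\eta_k|\le CL\Big(\frac{\omega_k}{\kappa_k^2}+\frac{p_k\omega_k^2}{\kappa_k^4\Delta_k}\Big)\quad\text{for all }k.$$

*Proof of Theorem 2.* Proposition 7 and Lemma 10 below give (i) with $\omega_k=40\bar\tau_k^2+\kappa_k^2$.

If change $k$ is not familiar, (ii) holds with $Q=\mathbf I$. Also $\kappa_k^2<100\,\mathcal E_{\lambda_+}(\delta_k)\le400\bar\tau_k^2$, so $\omega_k\le440\bar\tau_k^2$.

If it is familiar, Proposition 7 and (7) give
$$\|P_V\Sigma\delta_k\|\ge0.9\|\delta_k\|-\sqrt{0.06}\,\kappa_k\ge\kappa_k/2,$$
so (ii) holds with $Q=P_V$. In this case $\Delta_k\ge C_0p_k\ge C_0\sqrt{p_kL}$.

In both cases Assumption 1(c) yields the signal condition of Proposition 8, and its error bound reduces to (4). ∎

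### A.2 Large Probability Events

**Lemma 9.** *Let $\|\Sigma\|\le C_x$. Fix $b\in\mathbb R^p$, a set $J$ of $m\ge CL$ indices and $\nu\ge\max_{t\in J}\mathbb Ee_t(b)^2$. Put*
$$\xi=(m\nu)^{-1/2}\sum_{t\in J}\{x_te_t(b)-\Sigma(\beta_t-b)\}.$$
*Each of the following holds w.h.p.*

*(a) $|\sum_{t\in J}\{e_t(b)^2-\mathbb Ee_t(b)^2\}|\le m\nu/2$.*

*(b) For a fixed orthogonal projection $Q$ of rank $r$, $\|Q\xi\|^2\le C(r+L)$.*

*(c) A matrix whose columns are $N\le n$ independent vectors of this form has squared operator norm at most $C(p+N+L)$.*

*Proof.* We have $\|e_t(b)\|_{\psi_2}\le C\sqrt\nu$. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1), (a) fails with probability at most $2e^{-cm}\le2(n\vee p)^{-7}$. Let $\widetilde\xi$ equal $\xi$ on the event in (a) and zero otherwise.

Fix a unit vector $u$. Bernstein's inequality gives
$$\mathbb P(|u^\top\xi|>s)\le2\exp\{-c(s^2\wedge s\sqrt m)\},$$
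which is a sub-Gaussian bound for $s\le C'\sqrt m$, for any fixed $C'$. By Cauchy–Schwarz,
$$|u^\top\widetilde\xi|\le\Big\{2\sum_{t\in J}(u^\top x_t)^2\Big\}^{1/2}+C\sqrt m.$$
For $s>C'\sqrt m$ with $C'$ large, $|u^\top\widetilde\xi|>s$ therefore forces $\sum_t(u^\top x_t)^2\ge s^2/8$. This has probability at most $2^me^{-cs^2}\le e^{-cs^2/2}$. Hence $\|u^\top\widetilde\xi\|_{\psi_2}\le C$.

A $1/2$-net of the unit sphere of the range of $Q$ now gives (b). For (c), the means of the truncated columns have norm at most $C$, and so contribute at most $C\sqrt N$. If $\Xi_0$ is the matrix of centred truncated columns, independence gives $\|u^\top\Xi_0w\|_{\psi_2}\le C$ for all unit $u,w$. A union bound over two $1/4$-nets, with at most $9^{p+N}$ pairs, completes the proof. ∎

**Lemma 10.** *Fix a subspace $V$ of dimension at most $D$, where $D\ge L$, and $m\ge CD$ indices with common coefficient $\beta_*$. The least squares fit $b$ over $V$ satisfies w.h.p.*
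$$\sigma^2+\|b-\beta_*\|_\Sigma^2\le6\Big(\sigma^2+\min_{v\in V}\|v-\beta_*\|_\Sigma^2\Big).$$

*Proof.* Let $v$ attain the minimum, let $\nu$ be the quantity in parentheses, and let $(X,y)$ be the data. The covariance bound in Section A.1 gives $\|Xw\|^2\ge m\|w\|_\Sigma^2/2$ for all $w\in V$. Since $X(b-v)$ is an orthogonal projection of $y-Xv$, Lemma 9(a) gives $\|X(b-v)\|^2\le2m\nu$. Thus $\|b-v\|_\Sigma^2\le4\nu$, and Pythagoras' theorem in $\|\cdot\|_\Sigma$ finishes the proof. ∎

### A.3 Auxiliary Lemmas

*Proof of Lemma 1.* For $v\in(0,\infty)^n$, let $F_t(v)$ be $\sigma^2+\mathcal E_\lambda(\beta_t)$ with $v_s$ in place of $\tau_s^2$. The map $F$ is continuous and coordinatewise nondecreasing, and $\sigma^2\le F_t\le\sigma^2+\|\beta_t\|_\Sigma^2$. Its iterates from $v\equiv\sigma^2$ therefore increase to a fixed point.

We claim that
$$u\le F(u)\ \text{ and }\ F(v)\le v\quad\Longrightarrow\quad u\le v.\tag{8}$$
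Otherwise $a=\max_tu_t/v_t>1$, and for all $t$,
$$u_t\le F_t(av)\le aF_t(v)-(a-1)\sigma^2<av_t,$$
contradicting the definition of $a$. Uniqueness and monotonicity in $\lambda$ follow from (8).

For (a), uniform weights on the repetitions of $\beta_t$ give $\tau_t^2\le\sigma^2+\tau_t^2/2$. For (b), uniform weights on the nearby indices show that $v\equiv2(\sigma^2+\rho^2)$ satisfies $F(v)\le v$. For (c), take $u_t=\sigma^2+\|\beta_t\|_\Sigma^2/2$. The matrix in (3), formed with $u$, is at most $2\mathbf I$, so $F(u)\ge u$. In the last two cases apply (8). ∎

*Proof of Lemma 5.* Fix $t$, and let $w$ attain $\mathcal E_\lambda(\beta_t)$. Within each segment, map the indices where the paths differ injectively to indices where they agree, and move the weights accordingly. This preserves $\sum_sw_s\beta_s$ and at most doubles $\sum_sw_s^2\tau_s^2$.

Let $v_t$ be the claimed bound, and let $F'$ be the map of a path in $\mathcal N(\beta')$ at parameter $\lambda/2$. Using the moved weights gives
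$$F'_t(v)\le\sigma^2+4\Big\|\beta'_t-\sum_sw_s\beta_s\Big\|^2+8\lambda\sum_sw_s^2\tau_s^2\le v_t.$$
Now apply (8). ∎

### A.4 Proof of Proposition 7

Write $\tau_t=\tau_t(\lambda_+)$, $\Pi_r=\mathbf I-P_{V_r}$ and
$$a_r=\max_t\frac{\sigma^2+\|\Pi_r\beta_t\|^2}{\tau_t^2}.$$
We show that $a_r\le2+a_{r-1}/2$. Fix a round $r$. Call $j$ *interior* if $B_{j-1},B_j,B_{j+1}$ lie in one segment. Put
$$\nu_j=\sigma^2+\max_{t\in B_j}\|\beta_t-b_j\|_\Sigma^2.$$
Since $V_{r-1}$ is independent of fold $2r-1$, Lemma 10 and (7) give w.h.p.
$$\nu_j\le7a_{r-1}\tau_t^2\quad\text{for interior }j\text{ and }t\in B_j.\tag{9}$$
Now condition on folds $0,\dots,2r-1$.

**Step 1: the normalization.** Segments have length at least $2\ell$, so every coefficient occurring in $B_j$ is in force throughout one of $B_{j-1},B_j,B_{j+1}$. Lemma 9(a) therefore gives $S_j\ge h\nu_j/2$ for all $j$, and $S_j\le6h\nu_j$ for interior $j$. The matrix $\Lambda=\operatorname{diag}(\sqrt{h\nu_j/S_j})$ thus has $\|\Lambda\|\le\sqrt2$, and $\Lambda_{jj}^2\ge1/6$ for interior $j$.

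**Step 2: the spectral step.** Let $\bar\beta_j$ be the average of $\beta_t$ over $B_{j,2r}$. Let $A$ have columns $\sqrt{h/\nu_j}\,(\bar\beta_j-b_j)$, so that $\|A\|_F^2\le2Nh$. Then
$$G=(A+E)\Lambda,\qquad E=(\Sigma-\mathbf I)A+\Xi,$$
where $\Xi$ is as in Lemma 9(c). By that lemma, (6) and (7), $\|E\|\le C\sqrt p$. The $(q+1)$th singular value of $G$ is consequently at most
$$\sqrt2\,\big(\|A\|_F/\sqrt q+\|E\|\big)\le C\sqrt p.$$
Hence $\|\Pi_rG\|\le C\sqrt p$, and so $\|\Pi_rA\Lambda\|\le C\sqrt p$. Since $\Pi_rb_j=0$, keeping only the interior columns gives
$$\sum_{j\ \mathrm{interior}}\frac h{\nu_j}\,\Pi_r\bar\beta_j\bar\beta_j^\top\Pi_r\preceq Cp\,\mathbf I.$$
A segment of length $m\ge8\ell$ contains at least $m/\ell-4\ge m/(2\ell)$ interior blocks, and $\ell\le12Rh$. Together with (9), this yields a constant $C_2$ such that
$$\sum_{t=1}^n\frac{\Pi_r\beta_t\beta_t^\top\Pi_r}{\tau_t^2}\preceq C_2Rp\,a_{r-1}\mathbf I.\tag{10}$$

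**Step 3: contraction.** Take $C_\lambda=2C_2$. For any $z$ and $w$, (7) and (10) imply
$$\|\Pi_rz\|\le\sqrt2\,\Big\|z-\sum_sw_s\beta_s\Big\|_\Sigma+\Big(\frac{a_{r-1}}2\Big)^{1/2}\Big(\lambda_+\sum_sw_s^2\tau_s^2\Big)^{1/2}.$$
Applying Cauchy–Schwarz and minimizing over $w$ gives
$$\|\Pi_rz\|^2\le(2+a_{r-1}/2)\,\mathcal E_{\lambda_+}(z).\tag{11}$$
Taking $z=\beta_t$ and using (2) shows that $a_r\le2+a_{r-1}/2$. Assumption 1(a) gives $a_0\le2^{R+1}$, so $a_{R-1}\le4+2^{1-R}a_0\le8$. The claim is now (11) with $r=R$. ∎

### A.5 Proof of Proposition 8

Steps 1, 2 and 4 concern deterministic intervals. The union bound makes them hold for all choices at once, and hence for those selected by the algorithm. In each of these steps we condition on $V$ and the pilot.

**Step 1: no false flags.** Suppose that the coefficient is constant on $I\cup J$, and let $\nu$ be the common residual variance. Then $Z_3$ is centred and independent of both candidates for $u$. Lemma 9(a, b) gives $\widehat\nu\ge\nu/2$ and $|u^\top Z_3|\le C\sqrt{\nu L/m}$. For large $C_T$, the interval is not flagged.

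**Step 2: power.** Suppose that $I\subset(\eta_{k-1},\eta_k]$, $J\subset(\eta_k,\eta_{k+1}]$ and $m\ge m_k:=\lfloor\Delta_k/100\rfloor$. Note that $m_k\ge\Delta_k/200\ge h$. Put
$$\mu=\Sigma\delta_k,\qquad\zeta=\sqrt{\omega_kL/m},\qquad\theta=\kappa_k\wedge\kappa_k^2\sqrt{m/(p_k\omega_k)}.$$
The signal condition and $p_k\ge L$ give $\theta\ge c\sqrt{C_*}\,\zeta$.

By (i), the residual variances on both segments are at most $2\omega_k$. With $Q$ as in (ii), Lemma 9 gives $\widehat\nu\le3\omega_k$ and
$$\|QZ_2\|\le\|Q\mu\|+C\sqrt{p_k\omega_k/m},\qquad\mu^\top QZ_2\ge\|Q\mu\|^2-C\zeta\|Q\mu\|\ge\tfrac12\|Q\mu\|^2.$$
Thus one candidate has inner product at least $c\theta$ with $\mu$. Along either candidate, $\mu_3(I)$ and $\mu_3(J)$ are within $C\zeta$ of their means. For large $C_*$, the selected vector therefore satisfies
$$u^\top\mu\ge c\theta,\qquad u^\top Z_3\ge c\theta>C_T\sqrt{\widehat\nu L/m}.\tag{12}$$

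**Step 3: counting.** By Step 1, each retained interval contains $\{\eta_l,\eta_l+1\}$ for some $l$. By Step 2, $(\eta_k-4m_k,\eta_k+4m_k]$ is flagged, so it meets a retained interval of length at most $8m_k$. That interval lies within $12m_k\le0.12\Delta_k$ of $\eta_k$, and the change it contains must be $\eta_k$.

This gives $K$ distinct retained intervals, and disjointness excludes any others. The pairs used in the refinement then satisfy the requirements of Step 2.

**Step 4: refinement.** Fix $s<\eta_k<s'$ and a pair $I=(s-4m,s]$, $J=(s',s'+4m]$ as in Step 2. Condition on the data in $\mathcal T_0\cup I\cup J$. The summands in (1) are independent, with centred $\psi_1$-norm at most $C\sqrt{\omega_k}$.

Their means are within $C\zeta$ of $-u^\top\mu/2$ for $t\le\eta_k$, and of $u^\top\mu/2$ for $t>\eta_k$. By (12), they are at most $-c\theta$ and at least $c\theta$, respectively. Since $\theta^2\le\omega_k$, Bernstein's inequality shows that w.h.p. the objective at $j$ exceeds its value at $\eta_k$ whenever $|j-\eta_k|\ge CL\omega_k/\theta^2$. Substituting $\theta$ and $m\ge\Delta_k/200$ completes the proof. ∎

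## B Proof of Corollary 3

Lemma 1(a) gives $\tau_t^2\le2\sigma^2$. In (2) with $z=\delta_k$, put uniform weights of total $1$ on the repetitions of $\beta_{\eta_k+1}$, and of total $-1$ on those of $\beta_{\eta_k}$. This gives $\mathcal E_{\lambda_+}(\delta_k)\le\sigma^2/100$, so every change is familiar. Since $RD\ge2\sqrt{DL}$, Assumption 1(b) implies Assumption 1(c). Finally $p_k\le D\le\Delta$, so the bound (4) is at most $CL$. ∎

## C Lower Bounds

Let $W\in\mathbb R^{p\times p}$ have independent $N(0,1/p)$ entries. On a fixed subspace of dimension at most $p/16$, its singular values lie in $[1/2,3/2]$ with probability at least $1-2e^{-p/32}$ (Davidson and Szarek, 2001, Theorem II.13). With this probability the random path $(W\beta_t)$ belongs to $\mathcal N(\beta)$.

Under this prior, the response vector given the covariates is $N(0,\Gamma_\beta)$, where
$$(\Gamma_\beta)_{st}=\sigma^2\mathbf 1\{s=t\}+\beta_s^\top\beta_t\;x_s^\top x_t/p.$$
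The next lemma says that the unknown path is at least as harmful as independent noise of variance $\tau_t^2/2$. Its concentration step is a masked covariance bound of the kind studied by Chen et al. (2012).

**Lemma 11.** *Let $x_t\sim N(0,\mathbf I)$, $\lambda>0$ and $\Theta=\operatorname{diag}(\tau_t(\lambda))$. For every path,*
$$\mathbb P(\Gamma_\beta\succeq\Theta^2/2)\ge1-n\exp\{-p/(24\lambda+2)\}.$$

*Proof.* With $M$ as in (3), put $u_t=M^{-1/2}\beta_t/\tau_t$ and $H=(u_s^\top u_t)_{s,t}$. By (2) and (3),
$$H_{tt}=1-\sigma^2/\tau_t^2,\qquad\|H\|=\Big\|\sum_tu_tu_t^\top\Big\|=\lambda\|\mathbf I-M^{-1}\|\le\lambda.$$
Let $X_i=\operatorname{diag}(x_1(i),\dots,x_n(i))$ and $Y_i=X_iHX_i/p$ for $1\le i\le p$. Since $M^{-1}\preceq\mathbf I$,
$$\Theta^{-1}\Gamma_\beta\Theta^{-1}\succeq\sigma^2\Theta^{-2}+\sum_iY_i=\mathbf I-\sum_i(\mathbb EY_i-Y_i).$$
The $Y_i$ are independent and positive semidefinite, so $\mathbb EY_i-Y_i\preceq\mathbf I/p$. The matrix $\mathbb EY_i^2$ is diagonal, with entries $\{(H^2)_{tt}+2H_{tt}^2\}/p^2\le3\lambda/p^2$.

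The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) states that independent centred symmetric $n\times n$ matrices $A_i\preceq r\mathbf I$ with $\|\sum_i\mathbb EA_i^2\|\le v$ satisfy
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iA_i\Big)\ge s\Big\}\le n\exp\Big(-\frac{s^2/2}{v+rs/3}\Big).$$
Apply it with $s=1/2$, $r=1/p$ and $v=3\lambda/p$. ∎

*Proof of Theorem 4.* Since $4e^{-p/32}\le1/4$, it suffices to show that the two mixtures are within total variation distance $1/4$. The event $\Gamma_\beta\succeq\Theta^2/2$ fails with probability at most $(n\vee p)^{-2}$, and we work on this event.

If $\varrho=\|\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}\|_F\le1/2$, the Kullback–Leibler divergence of $N(0,\Gamma')$ from $N(0,\Gamma)$ is at most $\varrho^2/2$. By Pinsker's inequality their total variation distance is at most $\varrho/2$. It is therefore enough to show that $\varrho\le1/10$ outside a further event of probability $1/10$.

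(a) Let $\Phi$ and $E$ have rows $\beta_t\otimes x_t/\sqrt p$ and $(\beta'_t-\beta_t)\otimes x_t/\sqrt p$. The two covariances are
$$\Gamma=\sigma^2\mathbf I+\Phi\Phi^\top,\qquad\Gamma'=\sigma^2\mathbf I+(\Phi+E)(\Phi+E)^\top.$$
Since $\|\Gamma^{-1/2}\Phi\|\le1$,
$$\varrho\le2\|\Gamma^{-1/2}E\|_F+\|\Gamma^{-1/2}E\|_F^2,\qquad\|\Gamma^{-1/2}E\|_F^2\le2\|\Theta^{-1}E\|_F^2.$$
As $\mathbb E\|\Theta^{-1}E\|_F^2\le c_0$, Markov's inequality gives the claim for small $c_0$.

(b) By orthogonality,
$$\Gamma_{\beta^j}=\Gamma_\beta+\kappa^2\big(f_s^jf_t^j\,x_s^\top x_t/p\big)_{s,t}\succeq\Gamma_\beta.$$
The $(s,t)$ entry of $\Gamma_{\beta^{j'}}-\Gamma_{\beta^j}$ vanishes unless $s,t\in I$ and exactly one of them lies in $(j\wedge j',j\vee j']$. There are at most $2|j-j'||I|$ such entries. All are off the diagonal and have second moment $4\kappa^4/p$. Hence
$$\varrho^2\le4\tau^{-4}\|\Gamma_{\beta^{j'}}-\Gamma_{\beta^j}\|_F^2,$$
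and the right side has expectation at most $32c_0$. Apply Markov's inequality again. ∎

## D Proof of Theorem 6

Write $k_*=K\wedge K^*\ge1$, and note that $\sqrt p\,(K^*)^{1+2\alpha}=d_0$.

### D.1 Upper Bounds

Run Algorithm 2 on the untransformed data, with $V=\{0\}$, $h=\lceil C_hL\rceil$ and a Lasso pilot. Put $m_0=\lceil Cd_0L\rceil$ and
$$\bar\sigma^2=\sigma^2+256\kappa^2\{K\wedge(1+4m_0/\Delta)\}^{2\alpha}.$$
Given $I$, choose by a fixed rule an interval of length $4m_0$ in $(0,n]$ containing the last point of $I$. Let $J_0$ be its intersection with $\mathcal T_0$. The pilot minimizes
$$\sum_{t\in J_0}e_t(b)^2+\zeta\|b\|_1,\qquad\zeta=C\bar\sigma\sqrt{m_0L}.$$

As in Rinaldo et al. (2021), we compare it with the average $\bar\beta$ of the coefficients over $J_0$. This vector is supported on the common support $S$. The residuals $e_t(\bar\beta)$ have variance at most $\bar\sigma^2$, and $\sum_{J_0}x_te_t(\bar\beta)$ is centred. By Lemma 9(b), all its coordinates are at most $\zeta/4$ in absolute value. With $v=b-\bar\beta$, optimality of $b$ gives
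$$\sum_{t\in J_0}(x_t^\top v)^2\le\frac\zeta2\big(3\|v_S\|_1-\|v_{S^c}\|_1\big).$$
For a well-conditioned sub-Gaussian design and $m_0\ge Cd_0L$, the left side is w.h.p. at least $cm_0\|v\|^2$ for all $v$ with $\|v_{S^c}\|_1\le3\|v_S\|_1$ (Rudelson and Zhou, 2013). Hence $\|v\|\le C\zeta\sqrt{d_0}/m_0\le C\bar\sigma$. Conditions (i) and (ii) of Proposition 8 follow, with $\omega_k=C\bar\sigma^2$ and $p_k=p$.

If $\Delta\ge C_1L\Delta^*$, then $K\wedge(1+4m_0/\Delta)\le2k_*$. This is clear for $K\le K^*$, and otherwise it follows from $\Delta\ge C_1Ld_0/K^*$. Thus $\sqrt p\,\bar\sigma^2/\kappa^2\le C\Delta^*$, and Proposition 8 applies for large $C_1$. The error is at most
$$CL\Big(\frac{\bar\sigma^2}{\kappa^2}+\frac{p\bar\sigma^4}{\kappa^4\Delta}\Big)\le CL\Big(\frac{\Delta^*}{\sqrt p}+\frac{(\Delta^*)^2}\Delta\Big)\le C\Delta^*.\tag{13}$$
This proves (i).

In case (iii), put $\nu=\sigma^2/\kappa^2+(K\wedge p/\Delta)^{2\alpha}\ge1$. Then $\bar\sigma^2/\kappa^2\le CL^2\nu$, so the left side of (13) is at most $CL^5\epsilon^*$.

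### D.2 A Least Favourable Path

Take Gaussian data with $\Sigma=\mathbf I$. Put $d=\lfloor d_0/2\rfloor\ge\sqrt p/3$ and $\lambda=d/(100L)\ge1$. Let $m\ge1$ satisfy
$$2m+1\le K,\qquad6m\Delta\le\lambda.\tag{14}$$
For orthonormal $o_1,o_2\in\mathbb R^d$, define
$$\gamma_i=2\kappa\big(i\,m^{\alpha-1}o_1+\mathbf 1\{i\text{ odd}\}\,o_2\big),\qquad0\le i\le m.$$
Let $\beta$ visit $\gamma_0,\dots,\gamma_m,\dots,\gamma_0$ in order. It stays at $\gamma_m$ on $I=(a,a']=(m\Delta,(m+3)\Delta]$. Every other visit lasts $\Delta$ steps, except the last, which continues to time $n$. This is possible because $(2m+3)\Delta\le\lambda\le n$.

The jumps have size at least $2\kappa$, and $\|\gamma_i-\gamma_{i'}\|\le4\kappa|i-i'|^\alpha$ for $i\ne i'$. The path is nonzero at $(2m+1)\Delta\le\lambda/2$ times. By Lemma 1(c), its effective noise on $I$ satisfies
$$\tau^2\ge\sigma^2+2\kappa^2m^{2\alpha}.\tag{15}$$
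We also allow $m=0$, meaning $\beta\equiv0$, $I=(0,3\Delta]$ and $\tau=\sigma$.

### D.3 Proof of (ii)

**Step 1: the choice of $m$.** If $\sigma^2\ge2\kappa^2k_*^{2\alpha}$, take $m=0$. Otherwise $\Delta^*\le3\sqrt p\,k_*^{2\alpha}\le3d_0/k_*$, and $m=\lceil k_*/4\rceil$ satisfies (14) for small $c_1$. In both cases, using (15) in the second,
$$\tau^2\ge2\kappa^2,\qquad\kappa^2\Delta\le24c_1\sqrt p\,\tau^2.\tag{16}$$

**Step 2: two priors.** Let $W\in\mathbb R^{d\times d}$ have independent $N(0,1/d)$ entries. Independently, let $z\in\mathbb R^{p-d}$ be uniform over vectors with exactly $d$ nonzero entries, each equal to $\pm\kappa/\sqrt d$. With $f^j$ as in (5), consider the paths $(W\beta_t,f_t^jz)\in\mathbb R^p$ for $j=a+\Delta$ and $j=a'$.

With probability at least $1-2e^{-d/32}$, both belong to $\mathcal C$ and have fixed numbers of changes that differ by one. It suffices to bound the total variation distance between the two mixtures by $1/4$.

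Split $x_t=(x'_t,x''_t)$ accordingly and condition on the $x'_t$. By Lemma 11 in dimension $d$, outside an event of probability $(n\vee p)^{-2}$, the Gaussian vector $(x_t'^\top W\beta_t+\varepsilon_t)_t$ is a sum of two independent Gaussian vectors. The first has independent $N(0,\tau^2/2)$ entries $\widetilde\varepsilon_t$ on $I$ and vanishes elsewhere. The data are then a randomization, not depending on $j$ or $z$, of
$$(x_t'',\widetilde y_t)_{t\in I},\qquad\widetilde y_t=f_t^j\,x_t''^\top z+\widetilde\varepsilon_t.$$

**Step 3: a second moment bound.** Let $P_j$ be the mixture law of these reduced data. Let $P_0$ be the law under which the $\widetilde y_t$ are i.i.d. $N(0,v)$ and independent of the covariates, where $v=\tau^2/2+\kappa^2$. The following calculation is standard (Ingster et al., 2010; Verzelen, 2012).

Given $z$, the vector $(x_t'',\widetilde y_t/\sqrt v)$ has covariance $\mathbf I+A_z$, where $A_z$ has zero diagonal blocks and off-diagonal block $f_t^jz/\sqrt v$. Under $P_0$, the product of its likelihood ratios for $z$ and $z'$ has mean
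$$\det(\mathbf I-A_zA_{z'})^{-1/2}=(1-z^\top z'/v)^{-1}.$$
By (16), $|z^\top z'|/v\le1/2$. For independent draws $z,z'$, it follows that
$$1+\chi^2(P_j,P_0)=\mathbb E(1-z^\top z'/v)^{-3\Delta}\le\mathbb Ee^{r|Y|},\qquad Y=\frac{d\,z^\top z'}{\kappa^2},\quad r=\frac{6\Delta\kappa^2}{dv}.$$

Here $Y$ is a sum of $O$ independent signs, where $O$ is the overlap of the two supports. The moment generating function of $O$ is at most that of a $\mathrm{Binomial}(d,d/(p-d))$ variable (Hoeffding, 1963, Theorem 4). For $r_0=\sqrt p/(3d)\le1$, this gives
$$\mathbb Ee^{r_0|Y|}\le2\,\mathbb E(\cosh r_0)^O\le2\exp\{d^2r_0^2/(p-d)\}\le3.$$
By (16), $r\le864c_1r_0$, so Jensen's inequality yields $\chi^2(P_j,P_0)\le3^{864c_1}-1$. For small $c_1$, both mixtures are within total variation distance $1/10$ of $P_0$. This proves (ii).

### D.4 The Lower Bound in (iii)

Regard the path of Section D.2 as a path in $\mathbb R^p$, with
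$$m=\Big\lfloor\frac{K-1}2\wedge\frac\lambda{6\Delta}\Big\rfloor.$$
For small $c_1$, we have $m\ge1$ and $m\ge c(K\wedge p/\Delta)/L$. Since $\lambda\le\lambda_-$, inequality (15) also holds at $\lambda_-$, and so $\tau^2/\kappa^2\ge1\vee c\nu/L^2$. Apply Theorem 4(b) with $j=a+\Delta$ and $j'=j+g$, where
$$g=\Big\lfloor\Delta\wedge\frac{c_0p\tau^4}{3\kappa^4\Delta}\Big\rfloor.$$
For small $c_1$, $g\ge1$. Both $\mathcal N(\beta^j)$ and $\mathcal N(\beta^{j'})$ lie in $\mathcal C$: their paths have $2m+1$ jumps, each of size at least $\kappa$, and satisfy the growth condition with constant $12$.

The assumption $\Delta\ge\Delta^*$ implies $K\wedge p/\Delta\le k_*$. Hence $\sqrt p\,\nu\le\Delta$ and $\epsilon^*\le\Delta$, which gives $g\ge cL^{-4}\epsilon^*$. An estimator that succeeds at accuracy less than $g/2$ distinguishes the two confusable paths. Its worst-case failure probability is therefore at least $1/4$. ∎
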